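# Sharp thresholds for the MAP decoder in heavily overloaded massive MIMO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAP decoder returns the most likely transmitted vector, which need not minimize the bit-error rate (BER). We ask how large the loss can be for BPSK over a real Gaussian channel in the large-system limit. Suppose that the ratio $\delta$ of receive to transmit antennas is a sufficiently small constant. We prove that on an interval of SNRs the optimal detector nearly attains the matched filter bound $p$, while the MAP decoder gets nearly half of the bits wrong. For equal powers the interval is very narrow: it lies near $\mathrm{SNR}=4^{1/\delta}$ and has relative width $(2(\pi-3)+o(1))\,p/\delta$ as $\delta\to0$. With a small fixed number of suitably weak users per receive antenna, its width in dB stays bounded away from zero as $\delta\to 0$.

**Keywords:** massive MIMO, jointly and individually optimal detection, phase transition, change of measure.

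## 1. Introduction

Multiuser detection has two notions of optimality [1]. The jointly optimal, or MAP, decoder selects the most likely vector. The individually optimal detector selects the most likely value of each bit, and so minimizes the BER. Tanaka [2] analyzed both by the replica method and predicted discontinuous BER curves when the users sufficiently outnumber the receive dimensions. His formula for the mutual information is now a theorem [3, 4], but it describes the posterior distribution and does not locate its mode.

For the mode, Tse and Verdú [5] proved that the BER vanishes at high SNR. Thrampoulidis, Zadik and Polyanskiy [6] used Gordon's inequality to bound it at finite SNR. For $\delta>0.9251$ they showed that their bound approaches the matched filter bound (MFB) at high SNR. They also pointed out that the MAP decoder is not BER-optimal and may lose to its own convex relaxation.

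This raises a question: *how much worse than the optimal detector can the MAP decoder be?* We show that the ratio of their BERs is unbounded. For small $\delta$, each BER drops abruptly from about $1/2$ to about the MFB, and the MAP decoder's drop comes strictly later. We compute the delay to leading order as $\delta\to0$. We also find a third, still later threshold, below which the strategy of [6], comparing candidates with the transmitted vector, cannot succeed.

In statistical physics, a strict gap between zero-temperature and Bayes-optimal thresholds is called reentrance. The non-strict inequality is standard (see, e.g., [7]). Strictness has been observed numerically for topological codes [8] and proved for Ising models on specially constructed lattices [9]. Abrupt "all-or-nothing" transitions are known in sparse regression [10, 11]. We know of no published proof that the two MIMO thresholds differ, and of no earlier formula for their distance.

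## 2. Setting

The receiver observes
$$y=ADx_0+\sigma z\in\mathbb R^m .$$
Here $x_0$ is uniform on $\{\pm1\}^n$, $A$ has iid $N(0,1/n)$ entries, $z$ has iid $N(0,1)$ entries, and the three are independent. The channel $A$ and the amplitudes $D=\mathrm{diag}(a_1,\dots,a_n)$ are known. Equal power means $D=I$. We write $\mathrm{SNR}=1/\sigma^2$. The MAP decoder is
$$\hat x=\arg\min_{x\in\{\pm1\}^n}\|y-ADx\|.$$

Let $P_{\rm map}$ be its expected fraction of wrong bits, and let $P_{\rm opt}$ be the minimum of this quantity over all detectors. With $d_H$ the Hamming distance, define
$$\theta_{\max}=\max\big\{d_H(x,x_0)/n:\ \|y-ADx\|\le\|y-ADx_0\|\big\}.$$
This is the worst BER of a vector that is at least as likely as the transmitted one.

We let $n\to\infty$ with $m/n\to\delta$ and all other parameters fixed. We write $m=\delta n$, since rounding does not affect the limits. "Wpa 1" means with probability approaching one. Logarithms are natural, $t_\pm=\max(\pm t,0)$, and $\phi$ and $Q$ are the standard normal density and tail.

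## 3. Results

### 3.1 Three thresholds

**Theorem 3.1.** *Let $D=I$. For every $\epsilon>0$ there is $\delta_0>0$ such that for each $\delta<\delta_0$ there is a number $\rho$, with $|\rho\,4^{-1/\delta}-1|\le\epsilon$, that has the following property. Put $p=Q(\sqrt{\delta\rho})$, fix any SNR, and define $\kappa$ by*
$$\mathrm{SNR}=\rho\,(1+2\kappa p/\delta).$$

1. *If $\kappa\le-\epsilon$, then $\liminf P_{\rm opt}\ge\frac12-\epsilon$. If $\kappa\ge\epsilon$, then $\limsup P_{\rm opt}\le(1+\epsilon)p$.*
2. *If $\kappa\le\pi-3-\epsilon$, then $\liminf P_{\rm map}\ge\frac12-\epsilon$. If $\kappa\ge\pi-3+\epsilon$, then $\limsup P_{\rm map}\le(1+\epsilon)p$.*
3. *If $\kappa\le\pi-1-\epsilon$, then $\theta_{\max}\ge\frac12-\epsilon$ wpa 1. If $\kappa\ge\pi-1+\epsilon$, then $\theta_{\max}\le(e+\epsilon)p$ wpa 1.*

*Remark 1 (Size of the loss).* For bounded $\kappa$, the MFB $Q(\sqrt{\delta\,\mathrm{SNR}})$ equals $(1+o(1))p$ as $\delta\to0$. The upper bounds in parts 1 and 2 are therefore tight there. For fixed $\kappa\in(0,\pi-3)$, the ratio $P_{\rm map}/P_{\rm opt}$ is $\exp\big((\tfrac12+o(1))\,\delta\,4^{1/\delta}\big)$.

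*Remark 2 (Origin of the constants).* Measure log-likelihoods per user, relative to $x_0$. The vectors near $x_0$ have total log-likelihood $\pi p$, and the best of them has $2p$. Suppose the vectors at distance about $n/2$ have total log-likelihood $\Sigma$. The main step of the proof shows that the best of these has $\Sigma-p$. Hence the optimal detector fails when $\Sigma>\pi p$, whereas the MAP decoder already fails when $\Sigma>3p$. Some distant vector beats $x_0$ as soon as $\Sigma>p$. Finally, $\Sigma\approx(\pi-\kappa)p$.

*Remark 3 (Comparison with Gordon's inequality).* The argument of [6] bounds $\theta_{\max}$ by the largest root $\theta_0$ of $\ell(\theta)=\sigma\sqrt\delta$, where $\ell(\theta)=\sqrt{\delta(4\theta+\sigma^2)}-2\phi(Q^{-1}(\theta))$. If $\delta<1/\pi$, then $\ell(1/2)<\sigma\sqrt\delta$, so $\theta_0>1/2$ at every SNR. By part 3, even an exact evaluation of $\theta_{\max}$ would miss the MAP threshold.

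### 3.2 Unequal powers

The interval in Theorem 3.1 is narrow because very few bits are individually uncertain. Weak users widen it. For $\tau>0$ and $N\sim N(0,1)$, let $L=2\tau(N+\tau)$ be the single-user log-likelihood ratio, and set
$$c_1=-\log\Pr(L>0),\qquad c_2=\mathbb E L_-,\qquad c_3=\mathbb E\log(1+e^{-L}).$$

**Theorem 3.2.** *For all $\tau,\epsilon>0$ there is $\mu_0>0$ such that the following holds whenever $0<\mu<\mu_0$ and $0<\delta\le\mu^2$. Give $\lfloor\mu m\rfloor$ users the amplitude $\tau2^{-1/\delta}/\sqrt\delta$ and all others the amplitude $1$. Put $p=\mu\delta Q(\tau)$ and write $\mathrm{SNR}=4^{1/\delta}e^{-2\mu s}$.*

1. *If $s\ge c_3+\epsilon$, then $\liminf P_{\rm opt}\ge\frac12-\epsilon$. If $s\le c_3-\epsilon$, then $\limsup P_{\rm opt}\le(1+\epsilon)p$.*
2. *The same two statements hold for $P_{\rm map}$, with $c_1+c_2$ in place of $c_3$.*

*Remark 4 (The gap is a divergence).* The density $f$ of $L$ satisfies $f(-l)=e^{-l}f(l)$. So the law of $|L|$ has density $(1+e^{-l})\Pr(L>0)$ with respect to the law of $L$ given $L>0$. The Kullback–Leibler divergence between these two laws is
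$$\mathbb E\log(1+e^{-|L|})-c_1=c_3-c_2-c_1>0 .$$
The thresholds thus differ by about $2\mu(c_3-c_2-c_1)$ in $\log\mathrm{SNR}$, however small $\delta$ is.

### 3.3 Proof of Theorems 3.1 and 3.2

We prove both theorems together. In *Case I* (Theorem 3.1), put $\mu=0$ and $(\alpha_1,\alpha_2,\alpha_3)=(1,2,\pi)$. In *Case II* (Theorem 3.2), put $\alpha_j=c_j/Q(\tau)$. In both cases $\alpha_1<2$. Users with $a_i=1$ are called *strong*.

From now on $o(\cdot)$ and $O(\cdot)$ refer to $\delta+\mu\to0$ and denote bounds that are deterministic and independent of $n$. Constants may depend on $\tau$. Set
$$\sigma_0=2^{-1/\delta},\quad U=\frac{\sqrt\delta}{\sigma_0},\quad \eta=(\delta+\mu)^{1/3},\quad \nu=\mu\delta+U^{-12},\quad \gamma=13\sqrt{\nu/\delta},\quad\theta_1=\frac\nu U .$$
Call $\sigma$ *admissible* if $|\log(\sigma/\sigma_0)|\le\eta$. Let $u_i=a_i\sqrt\delta/\sigma$ and $p(\sigma)=\lim_n\frac1n\sum_iQ(u_i)$. For admissible $\sigma$ we have $p(\sigma)\le\nu=O(\delta\eta^3)$.

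Describe a candidate $x$ by its error pattern $w\in\{0,1\}^n$, and write $uw=(u_iw_i)_i$. The matrix $G=\sqrt nA\,\mathrm{diag}(x_0)$ is standard Gaussian and independent of $z$. In an orthonormal basis that starts with $z/\|z\|$, let $h$ be the first row of $G$ and $B$ the remaining rows. Put $r=\|z\|/\sqrt m$. Then $r,h,B$ are independent, $h$ and $B$ are standard Gaussian, and $r\to1$ in probability. The cost of $w$ is
$$\Delta(w):=\frac{\|y-ADx\|^2-\|y-ADx_0\|^2}{2\sigma^2}=2r\,h^T(uw)+\frac2m\|G(uw)\|^2 .\tag{1}$$
Completing the square gives
$$\Delta=\frac m2\big(\xi^2+V-r^2\big),\qquad \xi(w)=r+\frac2mh^T(uw),\quad V(w)=\frac4{m^2}\|B(uw)\|^2.\tag{2}$$
The posterior probability of $x$ is $\Pi(x)=e^{-\Delta(w)}/Z$, where $Z=\sum_we^{-\Delta(w)}$. In particular $\Pi(x_0)=1/Z$ and $\mathbb E\log Z=H(x_0|A,y)$.

Let $j(w)$ count the strong users in error. Define the near and far sets
$$\mathcal N=\{j(w)\le\theta_1n\},\qquad\mathcal F=\{|j(w)/n-\tfrac12|\le\delta^{1/3}\},$$
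and let $\mathcal M$ contain all other patterns. For a set $\mathcal S$, put
$$\Sigma_{\mathcal S}=\frac1n\log\sum_{w\in\mathcal S}e^{-\Delta(w)},\qquad\Gamma_{\mathcal S}=-\frac1n\min_{w\in\mathcal S}\Delta(w).$$
Propositions A.2 and A.3 in the Appendix show that $\mathcal M$ is negligible and that, wpa 1,
$$\Sigma_{\mathcal N}=(\alpha_3+o(1))p(\sigma),\qquad\Gamma_{\mathcal N}=(\alpha_2+o(1))p(\sigma).\tag{3}$$
It remains to find $\Sigma_{\mathcal F}$ and $\Gamma_{\mathcal F}$ to the same accuracy.

**Step 1: a reference noise level.** We find $\sigma_\star$ with $\log(\sigma_\star/\sigma_0)=O(\eta^3)$ at which, wpa 1,
$$\Sigma_{\mathcal F}=(\alpha_3+1+o(1))\,p(\sigma_\star).\tag{4}$$

By (1), the gradient of $\log Z$ in $(z,G)$ has norm at most $C_\sigma(\|z\|+\|G\|_{\rm op})$. The Gaussian Poincaré inequality then shows that $\frac1n(\log Z-\mathbb E\log Z)\to0$ in probability. The capacity bound $I(x_0;y|A)\le\frac m2\log(1+\sigma^{-2})$ gives the first inequality below. Proposition A.4 and (2) give the second.
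$$\tfrac1n\mathbb E\log Z\ge\delta\log\tfrac\sigma{\sigma_0}-\delta\sigma^2,\qquad\Sigma_{\mathcal F}\le\delta\log\tfrac\sigma{\sigma_0}+C\delta^2\ \text{ wpa 1}.\tag{5}$$

In Case II, take $\sigma_\star=\sigma_0\exp((\alpha_3+1)\mu Q(\tau))$. Since $\delta^2=o(\mu\delta)$, (3) and (5) imply (4).

In Case I, we use the fact that $\frac1nI(x_0;y|A)$ converges for all $\delta,\sigma>0$ [4, Thm. 1]. Hence $\mathcal H(\sigma)=\lim\frac1n\mathbb E\log Z$ exists. It is continuous, because the I-MMSE identity [12] makes $\frac1nI$ a $\delta/2$-Lipschitz function of the SNR. By (3) and (5), $\mathcal H(\sigma)-(\pi+1)p(\sigma)$ is positive at $\sigma_0e^\delta$ and negative at $\sigma_0e^{-C\delta}$. Let $\sigma_\star$ be a zero between them. By (3) the near set cannot account for this value of $\mathcal H$, so (4) holds.

Now fix $p=p(\sigma_\star)$, $\omega=p/\delta=O(\eta^3)$ and $\lambda=\eta^{-1/4}$. For $|k|\le\alpha_3+3$ define
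$$\sigma_{(k)}^{-2}=\sigma_\star^{-2}(1+2k\omega).$$
These levels are admissible, and $p(\sigma_{(k)})=(1+o(1))p$. In Case I the latter holds because $U^2\omega\to0$.

**Step 2: the far set is insensitive to the row $h$.** Let $h'$ be any random vector such that, wpa 1,
$$\sum_iu_i|h_i'-h_i|=O(\lambda p)\,n.\tag{6}$$
Primes will denote quantities computed from $(r,h',B)$ at level $\sigma_{(k)}$. Unprimed quantities in this step, and starred ones later, are computed from $(r,h,B)$ at $\sigma_\star$. We claim that, wpa 1,
$$\Sigma'_{\mathcal F}=\Sigma^\star_{\mathcal F}-kp+o(p),\qquad\Gamma'_{\mathcal F}=\Gamma^\star_{\mathcal F}-kp+o(p).\tag{7}$$

Put $X=\xi^2+V$. By (2) and (6),
$$X'=(1+2k\omega)\big((\xi+\zeta)^2+V\big),\qquad\max_w|\zeta(w)|=O(\lambda\omega)=o(\eta^2).$$
Proposition A.4 gives $V\ge1-\eta$ on $\mathcal F$. In particular, $X'=(1+o(\eta^2))X$ there.

First consider far patterns with $X>1+\eta$. For these, both $X$ and $X'$ are at least $V/(1+\eta)+\eta-o(\eta^2)$. The quantity $V/(1+\eta)$ is $V$ evaluated at the admissible level $\sigma_\star\sqrt{1+\eta}$. By Proposition A.4 at that level, these patterns contribute at most
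$$\exp\Big(\frac m2\big[\log(1+\eta)-\eta+o(\eta^2)\big]\Big)\le e^{-m\eta^2/5}$$
to each of $\sum e^{-\Delta}$ and $\sum e^{-\Delta'}$. By (4), some far pattern therefore has $X\le1+\eta$. It follows that the minimizers of both $X$ and $X'$ over $\mathcal F$ satisfy $X\le1+2\eta$.

Next consider far patterns with $X\le1+2\eta$. These have $|X-1|\le2\eta$ and $\xi^2\le3\eta$. Hence
$$X'-X=2k\omega+O(\omega\eta+\lambda\omega\sqrt\eta+\lambda^2\omega^2)=2k\omega+o(\omega),$$
so $\Delta'-\Delta=(kp+o(p))n$ uniformly. This proves the second part of (7). It also proves the first, because $p=o(\delta\eta^2)$ makes the remaining patterns negligible in both sums.

**Step 3: the best far vector.** We show that, wpa 1,
$$\Gamma^\star_{\mathcal F}=(\alpha_3+1-\alpha_1+o(1))\,p.\tag{8}$$
Both bounds use the identity $\Pr(\hat x=x_0\,|\,A,y)=\Pi(\hat x)$.

*Upper bound.* We use the fact that a global optimum must survive every single flip. Restricting attention to local optima is a familiar way to sharpen first-moment bounds [13], and local optima of the CDMA cost are counted in [14].

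Work at $\sigma_\star$, on the event $\mathcal G$ of Proposition A.2, and suppose $r\ge1-\gamma$. If $\hat x=x_0$, then (12) applied to single flips gives $h_i\ge-(1+3\gamma)u_i$ for all $i$. By Proposition A.1, for large $n$,
$$\mathbb E\,\Pi(\hat x)\le\prod_i\big(1-Q((1+3\gamma)u_i)\big)+e^{-5\nu n}+e^{-m\gamma^2/3}\le e^{-(\alpha_1-o(1))pn}.$$
Since $\Pi(\hat x)\ge e^{n\Gamma^\star_{\mathcal F}}/Z$, Markov's inequality together with (3) and (4) gives the upper bound in (8).

*Lower bound.* The same identity gives, for any $T>0$ and any noise level,
$$\Pr\big(\Delta(w)>0\text{ for all }w\ne0,\ \ Z\ge T\big)\le1/T.\tag{9}$$
This is the converse of Verdú and Han [15]. We will modify $h$ so that $x_0$ beats every competitor outside $\mathcal F$. Then (9) will force a far competitor to beat $x_0$.

Fix $\beta\in(0,1)$ and work at $\sigma_{(k)}$ with $k=\alpha_3+1-\alpha_1-\beta$. Put
$$L_i=2u_i\big(h_i+(1-2\gamma)u_i\big),\qquad q_i=\Pr(L_i<0),\qquad b_i=\Pr(0\le L_i\le\lambda).$$
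Whenever $L_i<0$, resample $h_i$ independently from the normal law conditioned on $0\le L_i\le\lambda$. Call the resulting vector $h'$. We have $u_i|h_i'-h_i|\le\lambda\mathbf 1_{\{L_i<0\}}+(L_i)_-$, so (6) holds by Proposition A.1 and the law of large numbers.

The density of $h_i'$ relative to $h_i$ is $0$ on $\{L_i<0\}$, is $1+q_i/b_i$ on $\{0\le L_i\le\lambda\}$, and is $1$ elsewhere. Its logarithm at $h_i'$ has mean $(b_i+q_i)\log(1+q_i/b_i)$. By Proposition A.1, the joint density at $h'$ is at most $e^{(\alpha_1+o(1))pn}$ wpa 1. Thus, for every event $E$,
$$\Pr\big((r,h',B)\in E\big)\le e^{(\alpha_1+o(1))pn}\Pr\big((r,h,B)\in E\big)+\varepsilon_n,\tag{10}$$
where $\varepsilon_n\to0$ as $n\to\infty$.

Since $\alpha_1p<2\nu$, (10) shows that the modified triple lies in $\mathcal G$ wpa 1. Also $h_i'\ge-(1-2\gamma)u_i$, so $rh_i'+(1-\gamma)u_i>0$ whenever $r\le1+\gamma$. Proposition A.2 and (12) now give $\Delta'>0$ on $(\mathcal N\cup\mathcal M)\setminus\{0\}$ wpa 1.

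By (4) and (7), $Z'\ge T:=e^{(\alpha_1+\beta/2)pn}$ wpa 1. By (10), the modified triple avoids the event in (9) wpa 1. Some $w\ne0$ therefore has $\Delta'(w)\le0$, and this $w$ must be far. So $\Gamma'_{\mathcal F}\ge0$, and (7) yields $\Gamma^\star_{\mathcal F}\ge kp-o(p)$. As $\beta$ was arbitrary, (8) follows.

**Step 4: comparing near and far.** Apply (7) with $h'=h$, and put $\kappa=k-1$. At level $\sigma_{(k)}$, wpa 1,
$$\Sigma_{\mathcal F}=(\alpha_3-\kappa+o(1))p,\qquad\Gamma_{\mathcal F}=(\alpha_3-\alpha_1-\kappa+o(1))p.\tag{11}$$
In Case I, take $\rho=\sigma_{(1)}^{-2}$. Then $\kappa$ agrees up to $o(1)$ with the parameter of Theorem 3.1. In Case II, $s=(\alpha_3-\kappa)Q(\tau)+o(1)$. In both cases, $p$ agrees with its value in the theorem up to a factor $1+o(1)$. All inequalities on $\kappa$ below are understood with a fixed margin.

*The optimal detector.* If $\kappa<0$, then by (3) and (11) the posterior mass of $\mathcal F$ tends to one. The posterior mean $\bar x$ then satisfies $\mathbb E\|\bar x\|^2=\mathbb E\,\bar x^Tx_0=o(1)n$ for large $n$. Therefore
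$$P_{\rm opt}=\tfrac12-\tfrac1{2n}\mathbb E\|\bar x\|_1\ge\tfrac12-o(1).$$

If $\kappa>0$, the posterior mass of $\mathcal N$ tends to one. Draw a posterior sample, and minimize the residual over vectors that differ from it in at most $2\theta_1n$ strong positions. Wpa 1, this search region contains $\mathcal N$ and avoids $\mathcal F$. The output is then the minimizer over $\mathcal N$, whose BER is at most $(1+o(1))p$ by Proposition A.3.

Since the receiver can add noise, $P_{\rm opt}$ is nonincreasing in the SNR. Both bounds therefore extend beyond our bounded range of $k$.

*The radius $\theta_{\max}$.* If $\kappa<\alpha_3-\alpha_1$, some far pattern has $\Delta<0$. If $\kappa>\alpha_3-\alpha_1$, then $\{\Delta\le0\}\subseteq\mathcal N$, and in Case I Proposition A.3 gives $\theta_{\max}\le(e+o(1))p$. By (1), $\sigma^2\Delta(w)$ is affine in $\sigma$ and nonnegative at $\sigma=0$. So the set $\{\Delta\le0\}$ shrinks as the SNR grows, and both statements extend to all $\kappa$.

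*The MAP decoder.* If $\kappa<\alpha_3-\alpha_1-\alpha_2$, then $\Gamma_{\mathcal F}>\Gamma_{\mathcal N}$ and $\hat x$ is far. SNRs below our range of $k$ are covered by $P_{\rm map}\ge P_{\rm opt}$. If $\kappa>\alpha_3-\alpha_1-\alpha_2$, then $\hat x$ is near. It remains near above our range of $k$, because there $\{\Delta\le0\}\subseteq\mathcal N$. Proposition A.3 bounds its BER by $(1+o(1))p$. ∎

## 4. Conclusion

In heavily overloaded systems, the most likely vector can be nearly uncorrelated with the transmitted one even when almost every bit is recoverable. We have located this failure sharply for equal powers and for a two-level power profile. The proof needs $\delta$ to be small, and we have not computed $\delta_0$. It leaves open whether the MAP transition comes strictly later for every $\delta$ at which the optimal BER is discontinuous.

## A. Properties of the cost $\Delta$

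Throughout the appendices, $\sigma$ is admissible, $p=p(\sigma)$, and $\delta+\mu$ is small. The estimates are uniform in $\sigma$. Proofs are in Appendix B.

**Proposition A.1.** *Let $|t|\le3\sqrt\gamma$ and $L_i=2u_i(h_i+(1+t)u_i)$. Put $q_i=\Pr(L_i<0)$ and $b_i=\Pr(0\le L_i\le\lambda)$. The averages over $i$ of the following quantities have limits as shown, up to $o(p)$.*

| Quantity | Average |
|---|---|
| $q_i$ | $p$ |
| $-\log(1-q_i)$ and $(b_i+q_i)\log(1+q_i/b_i)$ | $\alpha_1p$ |
| $\mathbb E(L_i)_-$ | $\alpha_2p$ |
| $\mathbb E\log(1+e^{-L_i})$ | $\alpha_3p$ |
| $\mathbb E(1-L_i/2)_+$, in Case I | $e\,p$ |

*For a strong user, each of these quantities is at most $e^{-U^2/4}$.*

**Proposition A.2.** *For large $n$, the following event $\mathcal G$, which depends only on $(r,h,B)$, has probability at least $1-e^{-5\nu n}$.*

1. *Every $v\in\mathbb R^n$ with at most $\theta_1n$ nonzero strong coordinates satisfies $\big|\|Gv\|^2/m-\|v\|^2\big|\le\gamma\|v\|^2$.*
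2. *$\sum_{w\in\mathcal M}e^{-\Delta(w)}\le e^{-\nu n}$. In particular, $\Delta>0$ on $\mathcal M$.*

By (1), on $\mathcal G$ every $w\in\mathcal N$ satisfies
$$\sum_iw_iL_i^-\le\Delta(w)\le\sum_iw_iL_i^+,\qquad L_i^\pm:=2u_i\big(rh_i+(1\pm\gamma)u_i\big).\tag{12}$$

**Proposition A.3.** *The following hold wpa 1.*

1. *The estimates (3) are valid.*
2. *At level $\sigma$ and at every smaller noise level, the minimizer of $\Delta$ over $\mathcal N$ has at most $(1+o(1))pn$ errors.*
3. *In Case I, every $w\in\mathcal N$ with $\Delta(w)\le0$ has at most $(e+o(1))pn$ errors.*

**Proposition A.4.** *For an absolute constant $C$, wpa 1,*
$$\sum_{w\in\mathcal F}e^{-mV(w)/2}\le\exp\Big(m\big[\log(\sigma/\sigma_0)-\tfrac12+C\delta\big]\Big).$$

## B. Proofs

### B.1 Proof of Proposition A.1

For a strong user, $v:=u_i=(1+o(1))U\to\infty$. The density of $L_i$ is
$$\frac R2\exp\Big(\frac{(1+t)l}2-\frac{l^2}{8v^2}\Big),\qquad R=\frac{\phi((1+t)v)}v .$$
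Let $f(l)$ be one of $\mathbf 1_{\{l<0\}}$, $l_-$, $\log(1+e^{-l})$ and $(1-l/2)_+$. Dominated convergence gives
$$\mathbb Ef(L_i)=(1+o(1))\,R\cdot\tfrac12\int f(l)e^{l/2}\,dl .$$
The four values of $\frac12\int f(l)e^{l/2}dl$ are $1$, $2$, $\pi$ and $e$. For the third, integration by parts gives $\frac12\int\mathrm{sech}(l/2)\,dl=\pi$. Since $\lambda\to\infty$, Fatou's lemma gives $b_i/q_i\to\infty$. So both quantities in the second row of the table equal $(1+o(1))q_i$. Also $R\le e^{-U^2/3}$, which proves the last assertion.

In Case I, $v^2|t|=O(U^{-1}\delta^{-1/4})\to0$, and hence $R=(1+o(1))p$.

In Case II, the strong users contribute $o(p)$, because $\mu\delta\ge\delta^{3/2}$. For weak users, $u_i\to\tau$, $t\to0$ and $b_i\to1-Q(\tau)$. The claims follow by continuity. ∎

### B.2 Proof of Proposition A.2

(1) The singular values of an $m\times d$ standard Gaussian matrix with $d\le m$ lie within $\sqrt d+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [16, Thm. II.13]. There are at most $(e/\theta_1)^{\theta_1n}\le e^{\nu n}$ maximal supports, each of size at most $2\nu n$. Take $t=4\sqrt{\nu n}$. Outside an event of probability $2e^{-7\nu n}$, all the relevant singular values lie in $\sqrt m\,(1\pm6\sqrt{\nu/\delta})$. This suffices.

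(2) Integrating first over $z$ and then over $G$ gives
$$\mathbb Ee^{-\Delta(w)/2}=\big(1+\|Dw\|^2/(n\sigma^2)\big)^{-m/2}.$$
Let $H_b$ be the binary entropy. The patterns with $j(w)=\theta n$ contribute at most $e^{n(\nu+\psi(\theta))}$ to $\mathbb E\sum e^{-\Delta/2}$, where
$$\psi(\theta)=H_b(\theta)-\tfrac\delta2\log(1+\theta/\sigma^2).$$
Four ranges, the first possibly empty, cover $\mathcal M$.

- If $\theta_1\le\theta\le\sigma^2$, then $\psi\le\theta\,(\log(eU^{13})-U^2/5)\le-\nu U/6$.
- If $\sigma^2\le\theta\le\sigma$, then $\psi\le H_b(\sigma)-\frac\delta2\log2\le-\delta/4$.
- If $\sigma\le\theta\le\delta$, then $\psi\le H_b(\delta)-\frac\delta2\log(1/\sigma)\le-1/4$.
- If $\theta\ge\delta$ and $|\theta-\frac12|>\delta^{1/3}$, then $\psi\le\log2-2\delta^{2/3}-\frac\delta2\log(\delta/\sigma^2)\le-\delta^{2/3}$.

Since $\nu=o(\delta)$, we have $\psi\le-10\nu$ throughout. By Markov's inequality, $\sum_{\mathcal M}e^{-\Delta/2}\le e^{-\nu n}$ except with probability $(n+1)e^{-8\nu n}$. Squaring the sum proves the claim. ∎

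### B.3 Proof of Proposition A.3

Work on $\mathcal G$. Since $r\to1$, the law of large numbers and Proposition A.1 evaluate each empirical sum below.

(1) By (12),
$$n\Gamma_{\mathcal N}\le\sum_i(L_i^-)_-,\qquad n\Sigma_{\mathcal N}\le\sum_i\log(1+e^{-L_i^-}).$$
The pattern $w_i=\mathbf 1_{\{L_i^+<0\}}$ is near wpa 1, and it gives $n\Gamma_{\mathcal N}\ge\sum_i(L_i^+)_-$.

For the remaining bound, consider the product measure proportional to $e^{-\sum w_iL_i^+}$. Under it, $w_i$ has mean $(1+e^{L_i^+})^{-1}\le\log(1+e^{-L_i^+})$. So $j(w)$ has mean at most $2e^{-U^2/4}n\le\theta_1n/2$, and $\mathcal N$ has mass at least $1/2$. Therefore
$$n\Sigma_{\mathcal N}\ge\sum_i\log(1+e^{-L_i^+})-\log2.$$

(2) Let $J=\{i:rh_i\le-(1-\sqrt\gamma)u_i\}$. Split the minimizer as $w=w'+w''$, with $w'$ supported on $J$ and $w''$ off $J$. Then $w'\in\mathcal N$. The two supports are disjoint, so (1) and Proposition A.2(1) give
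$$0\ge\tfrac12\big(\Delta(w)-\Delta(w')\big)\ge(\sqrt\gamma-\gamma)\|uw''\|^2-2\gamma\|uw'\|\,\|uw''\|.$$
Hence $\|uw''\|\le3\sqrt\gamma\,\|uw'\|$, and
$$\sum_iw_i\le|J|+9\gamma\sum_{i\in J}(a_i/a_{\min})^2,\qquad a_{\min}=\min_i a_i .$$
At level $\sigma$, we have $|J|\le(1+o(1))pn$, and the last sum is at most $2pn$. In Case II this uses $(U/\tau)^2e^{-U^2/4}=o(p)$. At smaller noise levels $J$ only shrinks, while the property in Proposition A.2(1) does not involve the noise level.

(3) If $\Delta(w)\le0$, then (12) gives
$$\sum_iw_i\le\sum_iw_i(1-L_i^-/2)\le\sum_i(1-L_i^-/2)_+=(e+o(1))pn.\qquad∎$$

### B.4 Proof of Proposition A.4

We use a conditional first moment, as in [10]. Put
$$x=\mathbf 1-2w,\qquad P=\frac1n\sum_ia_i^2\in[1-\delta,1],\qquad q=\frac1{nP}\sum_ia_i^2x_i,\qquad v_0=\frac{BD\mathbf 1}{\sqrt n}.$$
Then $mV/2=\|g\|^2/(2\sigma^2)$, where $g=BD(\mathbf 1-x)/\sqrt n$. Given $v_0$, the vector $g$ is Gaussian with mean $(1-q)v_0$ and covariance $P(1-q^2)I_{m-1}$. Thus
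$$\mathbb E\big[e^{-mV/2}\,\big|\,v_0\big]=\Big(1+\frac{P(1-q^2)}{\sigma^2}\Big)^{-\frac{m-1}2}\exp\Big(-\frac{(1-q)^2\|v_0\|^2}{2(\sigma^2+P(1-q^2))}\Big).$$
Wpa 1, $\|v_0\|^2\ge(1-\delta)mP$. On $\mathcal F$ we have $|q|\le3\delta^{1/3}$. For large $n$, the conditional expectation is therefore at most
$$\exp\big(m[\log\sigma-\tfrac12+q+C_1(q^2+\delta)]\big),$$
with $C_1$ an absolute constant.

For uniform $x\in\{\pm1\}^n$, the variable $q$ is sub-Gaussian with variance proxy at most $2/n$. By Cauchy–Schwarz,
$$\sum_xe^{m(q+C_1q^2)}\le2^n\,e^{2\delta m}\,(1-8C_1\delta)^{-1/4}.$$
Since $2^n=\sigma_0^{-m}$, the conditional Markov inequality finishes the proof. ∎
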